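# Ties and Jumps of the Log-Likelihood Ratio of a Discrete Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ i.i.d. samples from an alphabet of $r+1$ letters, the cumulative distribution function (*cdf*) of the log-likelihood ratio is a step function. We ask how high its steps can be. We prove that the highest step equals the probability of the most likely empirical distribution, up to a factor that depends only on $r$. This holds for every sample size, null hypothesis and sampling distribution. For a fixed distribution the highest step therefore has exact order $n^{-r/2}$, whereas Pearson's statistic has steps of order at least $1/n$ under every rational null. We also show that the log-likelihood ratio retains all but a bounded amount of the information in the $r$-dimensional maximum likelihood estimate. With probability tending to one, it determines that estimate up to the symmetries of the null. The main tool is a uniform bound on the number of integer points in a small piece of a level set of relative entropy.

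## 1. Introduction

The maximum likelihood estimate (MLE) of a probability mass function (*pmf*) is the empirical distribution of the sample. To test a hypothesis, this vector is usually reduced to one number, the log-likelihood ratio (LLR), whose null distribution converges to a $\chi^2$ law [1]. This paper asks how often that reduction sends different estimates to the same number.

Let $\theta^0$ be the hypothesized *pmf* on $r+1$ letters, and let $\theta^*$ be the MLE from $n$ i.i.d. samples. The LLR is
$$
\Lambda_n=2n\sum_{j=1}^{r+1}\theta_j^*\log\frac{\theta_j^*}{\theta_j^0}.
$$
Its *cdf* jumps at $a$ by the total probability of the estimates with $\Lambda_n=a$. These jumps determine how far an exact, non-randomized test can fall below its nominal level. Exact tests are practical for small alphabets [2, 3], and their implementations must decide which outcomes count as tied [3, Sec. 2.3]. For almost every $\theta^0$ there are no ties, but this says nothing about uniform or other rational nulls. Under the uniform null, for instance, the counts $(1,8,9)$ and $(3,3,12)$ are tied, because $8^8\,9^9=3^3\,3^3\,12^{12}$.

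Earlier work bounds the jumps indirectly, since a jump is at most twice the uniform distance to any continuous *cdf*. Molavipour, Bassi and Skoglund [4], whose model we adopt, replace $\Lambda_n$ by a quadratic form and obtain an explicit $\chi^2$ approximation with a penalty of order $n^{-1/2}$. Lattice point methods give faster rates, which remain slower than $1/n$; see [5] and the survey in [6, Sec. 2.2]. The quadratic form in [4] is Pearson's statistic, whose own jumps have order at least $1/n$ for rational $\theta^0$ (Section 6.1). Any smaller bound must therefore exploit the part of the LLR that is treated there as a remainder.

The question is also one about rational points. Leinster [7], following Kontsevich, shows that rational distributions with equal entropy have equal entropy modulo primes. The determinant method of Bombieri and Pila [8] and the Pila–Wilkie theorem [9] give $O(n^\varepsilon)$ rational points of height at most $n$ on the transcendental part of a set defined by logarithms. Binyamini, Novikov and Zak [10] reduce this to a power of $\log n$. We know of no application of these theorems to the LLR, and as stated they would leave a factor that grows with $n$.

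Our main contribution is a bound on the jumps that is sharp up to a factor depending only on $r$. It needs no lower bound on the sample size or on the letter probabilities. It rests on a counting theorem for integer points whose coordinates may have unrelated sizes. The proof combines four classical devices:

- packing in a space of heights, as in [11];
- integer approximation of exponent vectors, as in [12];
- the monotonicity behind Birch's uniqueness theorem [13];
- the least common multiple bound for divisors in a short interval, as in [14].

Section 2 introduces the model and three lemmas. Section 3 states the results, which are proved in Sections 4 and 5. Section 6 compares the LLR with its quadratic approximation and describes the limits of the results.

## 2. Preliminaries

We first fix the notation and estimate the probability of a single value of the MLE. We then express ties in terms of prime factorizations.

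### 2.1. Notation

We put $k=r+1$ and write $[i:j]$ for the set of integers between $i$ and $j$. Logarithms are natural unless a base is shown, $0\log0=0$, and $H$ denotes Shannon entropy. The symbol $C_r$ stands for a positive constant that depends only on $r$ and may change between occurrences.

For a positive rational $u$ and a prime $q$, let $\nu_q(u)$ be the exponent of $q$ in $u$, and let $\nu(u)=(\nu_q(u))_q$. We set $\nu(0)=0$. These vectors lie in the space $\mathcal V$ of finitely supported real sequences indexed by the primes, with norm
$$
\|\xi\|=\sum_q|\xi_q|\log q .
$$
For a positive integer $h$, we have $\|\nu(h)\|=\log h$. If $u=h/h'\ne1$ is in lowest terms, then
$$
|\log u|\ge\frac1{\max(h,h')}\ge e^{-\|\nu(u)\|}. \tag{1}
$$

The intervals $I_s=[s^2:s^2+2s]$, $s\ge0$, partition the nonnegative integers. A *block* is a product $I_{s_1}\times\dots\times I_{s_d}$.

### 2.2. Model Definition

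The samples are drawn from a *pmf* $\theta$ on $[1:k]$, with $r\ge1$. We allow $\theta$ to differ from the tested *pmf* $\theta^0$.

**Assumption 1.** All entries of $\theta$ and $\theta^0$ are positive.

The vector of counts $N=n\theta^*$ lies in the set of *types*
$$
\mathcal T_n=\Big\{x\in\mathbb Z_{\ge0}^k:\ \sum_jx_j=n\Big\}.
$$
We have $\Lambda_n=\Lambda(N)$, where
$$
\Lambda(x)=2\Phi(x)-2\sum_jx_j\log(n\theta_j^0),\qquad \Phi(x)=\sum_jx_j\log x_j. \tag{2}
$$
Put $\lambda_j=n\theta_j$, and define
$$
\pi_n=\max_{x\in\mathcal T_n}\Pr\{N=x\},\qquad \rho_n=\sqrt n\,\prod_{j=1}^k(1+\lambda_j)^{-1/2}.
$$

**Lemma 1.** For every $x\in\mathcal T_n$,
$$
\Pr\{N=x\}\le C_r\,\rho_n\exp\Big(-\sum_j\big|\sqrt{x_j}-\sqrt{\lambda_j}\big|\Big).
$$
Moreover, $\rho_n/C_r\le\pi_n\le C_r\rho_n$.

*Proof.* See Appendix A. ∎

### 2.3. Tied Sets

We call a finite set $S\subset\mathbb Z_{\ge0}^d$ *tied* if $\Phi$ agrees on $S$ with an affine function with real coefficients. By (2), every level set of $\Lambda$ is tied. Subsets of tied sets are tied. If one coordinate is constant on a tied set, deleting it leaves a tied set.

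Define
$$
\Psi(x)=\sum_jx_j\,\nu(x_j)\in\mathcal V,\qquad\text{so that}\qquad \Phi(x)=\sum_q\Psi_q(x)\log q .
$$
The next lemma eliminates the unknown real coefficients. Its use of unique factorization is in the spirit of [7, Sec. 7].

**Lemma 2.** Let $S\subset\mathbb Z_{\ge0}^d$ be nonempty and tied.

(a) If $x=\sum_ic_iy^{(i)}$, where $x,y^{(i)}\in S$ and the $c_i$ are rationals with sum one, then $\Psi(x)=\sum_ic_i\Psi(y^{(i)})$.

(b) There is a subspace $\Gamma\subset\mathcal V$ of dimension at most $d(d+1)$ that contains $\Psi(x)$ for every $x\in S$, and also contains $\nu(y_1),\dots,\nu(y_d)$ for some $y\in S$.

*Proof.* In (a), we have $\Phi(x)=\sum_ic_i\Phi(y^{(i)})$ because $S$ is tied. The logarithms of the primes are linearly independent over $\mathbb Q$, so their coefficients on the two sides agree.

For (b), choose in $S$ an affine basis of the affine hull of $S$. It has at most $d+1$ points $y^{(i)}$, and each point of $S$ is a rational affine combination of them. Let $\Gamma$ be the span of all the $\nu(y^{(i)}_j)$ and apply (a). ∎

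Values of the LLR that are sufficiently close also give a tied set.

**Lemma 3.** There is a constant $A_r$ such that, with
$$
\eta_n=\exp\big(-A_r(\log 3n)^{k^2+k+1}\big),
$$
the set $\{x\in\mathcal T_n:|\Lambda(x)-a|\le\eta_n\}$ is tied for all $n$, $\theta^0$ and $a$.

*Proof.* See Appendix B. ∎

Lemma 3 uses a lower bound for linear forms in logarithms. The statements below about exact ties do not depend on it.

## 3. Main Results

Every function of the MLE has an atom of mass at least $\pi_n$. The LLR attains this lower bound up to a constant.

**Theorem 1.** For all $n\ge1$ and all $\theta,\theta^0$ satisfying Assumption 1,
$$
\pi_n\le\max_a\Pr\{\Lambda_n=a\}\le\sup_a\Pr\{|\Lambda_n-a|\le\eta_n\}\le C_r\,\pi_n , \tag{3}
$$
and
$$
H(\theta^*\mid\Lambda_n)\le C_r. \tag{4}
$$

*Proof.* See Section 4. ∎

If every $n\theta_j\ge1$, Lemma 1 shows that the highest jump has exact order
$$
n^{-r/2}\,(\theta_1\cdots\theta_{r+1})^{-1/2}.
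$$
For fixed $\theta$, the MLE has entropy at least $-\log\pi_n=\frac r2\log n-O(1)$. By (4), only a bounded part of this is lost in passing to $\Lambda_n$.

Theorem 1 rests on the following arithmetic statement.

**Theorem 2.** For each $d$ there is a constant $K_d$ such that every tied set contained in a block of $\mathbb Z_{\ge0}^d$ has at most $K_d$ points.

*Proof.* See Section 4. ∎

We next give the consequence for testing. For a statistic $T=T(N)$, let $p_T$ be its exact upper-tail $p$-value under $\theta^0$. The largest amount by which the resulting test falls below its nominal level is
$$
\operatorname{gap}(T)=\sup_{0<\alpha<1}\big(\alpha-\Pr\nolimits_{\theta^0}\{p_T\le\alpha\}\big).
$$

**Corollary 1.** For all $n$ and $\theta^0$,
$$
\operatorname{gap}(\Lambda_n)\le C_r\min_T\operatorname{gap}(T).
$$
For fixed $\theta^0$, the exact likelihood ratio test has size $\alpha-O(n^{-r/2})$, uniformly in $\alpha$.

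*Proof.* Take $\theta=\theta^0$. List the values of $T$ as $t_1>t_2>\cdots$, and put $\alpha_0=0$ and $\alpha_i=\Pr\{T\ge t_i\}$. For $\alpha_{i-1}\le\alpha<\alpha_i$, the test has size $\alpha_{i-1}$. Thus $\operatorname{gap}(T)$ is the largest atom of $T$, which is at least $\pi_n$. Now apply (3). ∎

For a fixed null we can identify the ties of a typical sample exactly. Let $G$ be the group of permutations of the alphabet that preserve $\theta^0$.

**Theorem 3.** Fix $\theta$ and $\theta^0$, and let $n\to\infty$. With probability at least $1-n^{-1/(6k)+o(1)}$,
$$
\{x\in\mathcal T_n:\Lambda(x)=\Lambda_n\}=\{\sigma N:\sigma\in G\}.
$$
The number of distinct values of $\Lambda_n$ is
$$
(1+o(1))\,\frac{n^r}{r!\,|G|}.
$$
If $\theta=\theta^0$, then $H(\theta^*\mid\Lambda_n)\to\log|G|$.

*Proof.* See Section 5. ∎

In particular, if the entries of $\theta^0$ are distinct, the LLR determines the whole MLE with probability tending to one.

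The proof of Theorem 2 does not compute $K_d$. The next bound loses logarithmic factors, but it is explicit and covers whole level sets, including those far in the tail.

**Proposition 1 (Explicit bound).** A tied subset of $\mathcal T_n$ has at most
$$
2^{r+1}(r+1)^r(\log_22n)^{r(r+2)}
$$
points. Consequently, this number may replace $C_r$ in (3).

*Proof.* There are at most $2^k$ supports, so it suffices to treat tied sets whose points share a support. Let $f(e)$ be the largest size of such a set with affine dimension at most $e$, and put $\ell=\log_2n$. Clearly $f(0)=1$.

Fix a point $x$ in such a set. Every other point $y$ satisfies $\sum_jx_j\log(x_j/y_j)>0$ by Gibbs' inequality. Hence some prime $q$ satisfies
$$
\Psi_q(x)>\sum_jx_jw_j,\qquad\text{where } w_j=\nu_q(y_j). \tag{5}
$$
This prime divides a nonzero entry of $x$, so it has at most $k\ell$ possible values. The vector $w$ has at most $(1+\ell)^k$ possible values. Choose one pair $(q,w)$ for each $y$ and group the points accordingly.

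On a group, $\Psi_q(y)=\sum_jy_jw_j$. By Lemma 2(a) and (5), the point $x$ is not in the affine hull of the group. Each group therefore has dimension at most $e-1$, and
$$
f(e)\le1+k\ell(1+\ell)^kf(e-1)\le k(1+\ell)^{k+1}f(e-1).
$$
Iterating up to $e=r$ proves the bound. The last assertion follows from Lemma 3, since each type has probability at most $\pi_n$. ∎

## 4. Proof of Theorems 1 and 2

We prove Theorem 2 by induction on $d$, starting from $K_0=1$. Assuming that there are arbitrarily large tied sets, we first make as many monomials in the coordinates constant as possible. We then show that the points lie near the span of the corresponding exponent vectors. This forces one integer to have too many divisors in a short interval. Theorem 1 is deduced at the end.

### 4.1. Preliminaries

Suppose that $K_{d-1}$ exists but $K_d$ does not. Then there is a sequence of tied sets $S$, each in its own block $I_{s_1}\times\dots\times I_{s_d}$, with $|S|\to\infty$. We suppress the index of the sequence. Limits are taken along it, and *fixed* means independent of the index.

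To *refine* the sequence is to pass to a subsequence and replace its sets by subsets whose sizes still tend to infinity.

At most $K_{d-1}$ points of $S$ share a given value in a given coordinate. A greedy selection therefore keeps at least $|S|/(dK_{d-1})$ points, and after this refinement
$$
\text{distinct points of }S\text{ differ in every coordinate.} \tag{6}
$$
In particular $2s_j+1\ge|S|$, so $s_j\to\infty$ for each $j$.

Put $L=2\max_j\log(s_j+1)$. Then $L\to\infty$, and $\log x_j\le L$ on the block. On a subsequence, every ratio $(\log s_j)/L$ converges. Let $J$ be the set of indices with a positive limit. It is nonempty, since the largest limit is $1/2$.

After discarding finitely many sets, there is a fixed $\tau\in(0,1/2)$ such that $s_j\ge e^{\tau L}$ for all $j\in J$. Hence
$$
x_j\ge e^{2\tau L},\qquad \Big|\log\frac{x_j}{y_j}\Big|\le\frac2{s_j}\le2e^{-\tau L}\qquad(x,y\in S,\ j\in J). \tag{7}
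$$
The other coordinates are much smaller. With $R=1+\sum_{j\notin J}(s_j+1)^4$,
$$
\sum_{j\notin J}x_j\log x_j\le R\quad(x\in S),\qquad \log R=o(L). \tag{8}
$$

For $b\in\mathbb R^J$, define
$$
V_b(x)=\sum_{j\in J}b_j\,\nu(x_j).
$$
This is linear in $b$ and satisfies $\|V_b(x)\|\le\|b\|_1L$.

Call a fixed subspace $B\subset\mathbb R^J$ *frozen* if it is spanned by integer vectors and, for every $b\in B$, the function $V_b$ is constant on each set of the sequence. The zero subspace is frozen. Among all refinements and their frozen subspaces, choose a pair for which $\dim B$ is largest, and pass to that refinement.

For each $S$, take the subspace $\Gamma$ of Lemma 2(b). It contains $V_b(y)$ for some $y\in S$ and all $b$. Since $B$ is frozen,
$$
\Psi(x)\in\Gamma\quad\text{and}\quad V_b(x)\in\Gamma\qquad(x\in S,\ b\in B). \tag{9}
$$
We keep these subspaces $\Gamma$ in later refinements, so that (6)–(9) remain valid.

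### 4.2. Lower Bound on the Distance to $\Gamma$

The maximality of $B$ has the following quantitative consequence.

**Lemma 4.** There is a fixed $c>0$ such that, after a refinement,
$$
\operatorname{dist}(V_m(x),\Gamma)\ge cL\,\|m\|_2\qquad(x\in S,\ m\in B^\perp).
$$

*Proof.* Fix an integer $Q\ge16d/\tau$ and put $c=\tau/(16Q^d)$. Call $x$ *bad* if the inequality fails for some unit vector $m\in B^\perp$. If the number of bad points is bounded along the sequence, we delete them and are done. Otherwise we may refine so that every point is bad, and we derive a contradiction.

Take a bad point $x$ and its vector $m$. Dirichlet's approximation theorem gives an integer $t\in[1:Q^d]$ and a vector $z\in\mathbb Z^J$ with $\|tm-z\|_\infty\le1/Q$. Thus $\|tm-z\|_1\le\tau/16<1$. The Euclidean distance from $tm$ to $B$ is $t\ge1$, so $z\notin B$. Also $\|z\|_1\le Z$, where $Z=dQ^d+1$, and
$$
\operatorname{dist}(V_z(x),\Gamma)\le t\operatorname{dist}(V_m(x),\Gamma)+\|z-tm\|_1L\le\frac{\tau L}8 .
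$$
The vector $z$ ranges over a fixed finite set. After a refinement, it is the same for all points of all sets.

Choose $\gamma(x)\in\Gamma$ within distance $\tau L/8$ of $V_z(x)$. Then $\|\gamma(x)\|\le(Z+1)L$. By the standard volume argument, the ball of this radius in $\Gamma$ is covered by at most
$$
\big(1+16(Z+1)/\tau\big)^{d(d+1)}
$$
balls of radius $\tau L/8$. This number is fixed. After another refinement, the points $\gamma(x)$, $x\in S$, all lie in one of these balls.

For $x,y\in S$, consider the rational number $u=\prod_{j\in J}(x_j/y_j)^{z_j}$. The triangle inequality and (7) give, respectively,
$$
\|\nu(u)\|=\|V_z(x)-V_z(y)\|\le\frac{\tau L}2,\qquad |\log u|\le2Ze^{-\tau L}.
$$
For large $L$, these bounds contradict (1) unless $u=1$. So $V_z$ is constant on $S$ for all but finitely many sets of the sequence. Then $B+\mathbb Rz$ is frozen for a refinement, contrary to the maximality of $B$. ∎

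### 4.3. Upper Bound on the Number of Ties

For $x\in S$, decompose $x_J=(x_j)_{j\in J}$ as $b(x)+m(x)$, with $b(x)\in B$ and $m(x)\in B^\perp$. Then
$$
\Psi(x)=V_{b(x)}(x)+V_{m(x)}(x)+\sum_{j\notin J}x_j\,\nu(x_j).
$$
By (8) and (9), $\operatorname{dist}(V_{m(x)}(x),\Gamma)\le R$. As soon as $cL\ge1$, Lemma 4 gives
$$
\|m(x)\|_2\le R\qquad(x\in S). \tag{10}
$$
We draw two conclusions from (10).

*The large coordinates divide a common integer.* For large $L$, every entry of $b(x)$ is at least $e^{2\tau L}-R>0$. Rational vectors are dense in $B$, so $B$ contains a fixed vector $z$ whose entries are all positive integers. Since $B$ is frozen, the integer $P=\prod_{j\in J}x_j^{z_j}$ is the same for all $x\in S$. It satisfies
$$
x_j\mid P\quad(x\in S,\ j\in J),\qquad\log P\le\|z\|_1L. \tag{11}
$$

*Any two points are close in some large coordinate.* Let $x,y\in S$ be distinct, and put $w_j=\log(x_j/y_j)$ for $j\in J$. By (6), $w\ne0$. Applying the functional $\xi\mapsto\sum_q\xi_q\log q$ to the identities $V_b(x)=V_b(y)$, $b\in B$, shows that $w\in B^\perp$. Therefore
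$$
\sum_{j\in J}|x_j-y_j|\,|w_j|
\overset{(a)}=\langle x_J-y_J,w\rangle
\overset{(b)}=\langle m(x)-m(y),w\rangle
\overset{(c)}\le2\sqrt d\,R\,\|w\|_\infty .
$$
Here (a) holds because $x_j-y_j$ and $w_j$ have the same sign, (b) uses $w\in B^\perp$, and (c) uses (10). Keeping only a term with the largest $|w_j|$, we obtain
$$
|x_j-y_j|\le2\sqrt d\,R\quad\text{for some }j\in J. \tag{12}
$$

Now fix an integer $t>\|z\|_1/(2\tau)$, and choose a point $y$ in each $S$. When $|S|>dt$, there are $t$ other points that satisfy (12) with the same index $j$. Their $j$-th coordinates $h_1,\dots,h_t$ are distinct by (6), so
$$
\gcd(h_i,h_{i'})\le|h_i-h_{i'}|\le4\sqrt d\,R\qquad(i\ne i').
$$
Comparing the exponents of each prime gives
$$
\operatorname{lcm}(h_1,\dots,h_t)\ge\frac{\prod_ih_i}{\prod_{i<i'}\gcd(h_i,h_{i'})}.
$$
The left side divides $P$. Using (7), (8) and (11), we conclude that
$$
\|z\|_1L\ \ge\ 2t\tau L-\binom t2\log(4\sqrt d\,R)\ =\ 2t\tau L-o(L).
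$$
This contradicts the choice of $t$ and proves Theorem 2. ∎

### 4.4. Upper Bound on the Jumps

The first two inequalities in (3) are immediate. For the third, Lemma 3 and Theorem 2 show that each block contains at most $K_k$ types with $|\Lambda(x)-a|\le\eta_n$.

On the block indexed by $(s_1,\dots,s_k)$, we have $|\sqrt{x_j}-s_j|<1$. Moreover,
$$
\sum_{s\in\mathbb Z}e^{-|s-\mu|}<4\qquad\text{for every real }\mu. \tag{13}
$$
Summing the bound of Lemma 1 over the blocks gives
$$
\Pr\{|\Lambda_n-a|\le\eta_n\}\le K_k\,C_r\,\rho_n\prod_{j=1}^k\sum_{s\ge0}e^{1-|s-\sqrt{\lambda_j}|}\le(4e)^kK_k\,C_r\,\rho_n .
$$
Since $\rho_n\le C_r\pi_n$, this proves (3).

For (4), let $Y_j=\lfloor\sqrt{N_j}\rfloor$. Then
$$
\mathbb E\big|Y_j-\sqrt{\lambda_j}\big|\le1+\frac{\mathbb E|N_j-\lambda_j|}{\sqrt{\lambda_j}}\le2 .
$$
Gibbs' inequality with the weights in (13) gives $H(Y_j)\le2+\log4$. Given $Y_1,\dots,Y_k$ and $\Lambda_n$, Theorem 2 leaves at most $K_k$ values of $N$. Hence
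$$
H(\theta^*\mid\Lambda_n)\le k(2+\log4)+\log K_k ,
$$
which completes the proof of Theorem 1. ∎

## 5. Proof of Theorem 3

We define a class of types whose only ties come from symmetry, and then show that $N$ usually belongs to it. Constants in this section may depend on $\theta$ and $\theta^0$.

### 5.1. Regular Types

Intersect the $\mathbb Q$-span of the numbers $\log\theta^0_j$ with the $\mathbb Q$-span of the logarithms of the primes. The intersection has finite dimension, so it lies in the span of $\{\log q:q\in\mathcal P_0\}$ for a finite set of primes $\mathcal P_0$.

If $x,y\in\mathcal T_n$ and $\Lambda(x)=\Lambda(y)$, then $\Phi(x)-\Phi(y)=\sum_j(x_j-y_j)\log\theta_j^0$ lies in this intersection. Therefore
$$
\Psi_q(x)=\Psi_q(y)\qquad(q\notin\mathcal P_0). \tag{14}
$$

Call a type $x$ with positive entries *regular* if the following conditions hold.

1. For each $j$, some prime $q_j\notin\mathcal P_0$ divides $x_j$ exactly once and divides no other entry of $x$.
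2. The vector $x$ is not in the column space of any singular $k\times k$ matrix with entries in $[0:\lfloor\log_2n\rfloor]$.
3. The entries of $x$ are distinct, and $\Lambda(\sigma x)\ne\Lambda(x)$ for every permutation $\sigma\notin G$.

Let $x$ be regular and suppose that $\Lambda(y)=\Lambda(x)$. Equation (14) at the primes $q_1,\dots,q_k$ reads
$$
x=Ay,\qquad A_{ji}=\nu_{q_j}(y_i).
$$
By condition 2, $A$ is nonsingular. No column of $A$ vanishes, so every $y_i$ is positive and every column sum is at least one.

Both $x$ and $y$ have total $n$, so every column sum equals one. A nonsingular matrix of nonnegative integers with unit column sums is a permutation matrix. By condition 3, the permutation belongs to $G$. Thus the level set of a regular type is its $G$-orbit, which has exactly $|G|$ points.

### 5.2. Probability of Regularity

Put $M=\sqrt n\log n$. By Hoeffding's inequality, we may restrict attention to types with $|x_j-n\theta_j|\le M$ for all $j$, at a cost of $o(1/n)$ in probability. For large $n$ these types have positive entries. By Lemma 1, any collection of $O(TM^{r-1})$ of them has probability at most $Tn^{-1/2+o(1)}$.

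A failure of condition 2 or 3 places $x$ on one of $O((\log n)^{k^2})$ hyperplanes through the origin. None of these contains the affine hyperplane $\sum_jx_j=n$, so each contains $O(M^{r-1})$ of our types. These failures have total probability at most $n^{-1/2+o(1)}$.

For condition 1, put $\delta=1/(6k)$. Fix $i\ne j$ and the $r-1$ entries other than $x_i$ and $x_j$. This determines $x_i+x_j$, which has $n^{o(1)}$ divisors and is divisible by $\gcd(x_i,x_j)$. A divisor larger than $n^\delta$ divides at most $1+2Mn^{-\delta}$ admissible values of $x_j$. Hence, outside an event of probability $n^{-\delta+o(1)}$, all pairwise greatest common divisors are at most $n^\delta$.

Suppose that they are, and that condition 1 fails for $j$. Let $g$ be the product of the primes dividing $x_j$ exactly once. Each of these primes lies in $\mathcal P_0$ or divides another entry, so $g=O(n^{r\delta})$. Every prime factor of $x_j/g$ occurs at least twice. We may therefore write $x_j=g\,u^2w^3$, with positive integers $u$ and $w\le n^{1/3}$.

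Since $\sqrt{x_j}$ ranges over an interval of length $O(\log n)$, each pair $(g,w)$ allows $O(\log n)$ values of $u$. So $x_j$ lies in a set of at most $n^{r\delta+1/3+o(1)}$ integers. This has probability at most
$$
n^{r\delta-1/6+o(1)}=n^{-\delta+o(1)},
$$
which proves the first assertion.

Regularity does not depend on $\theta$. If $\theta$ is drawn uniformly from the simplex, then $N$ is uniform on $\mathcal T_n$. By dominated convergence, all but a fraction $o(1)$ of the $\binom{n+r}r$ types are therefore regular. Level sets containing a regular type have $|G|$ points, and the others cover $o(n^r)$ types. This gives the number of distinct values.

Finally, let $\theta=\theta^0$. On a level set containing a regular type, the conditional law of $N$ is uniform on $|G|$ points. The other level sets have total probability at most $n^{-\delta+o(1)}$, and the conditional entropy on each is $O(\log n)$. Hence $H(\theta^*\mid\Lambda_n)\to\log|G|$. ∎

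## 6. Discussion and Final Remarks

We now show that Theorem 1 fails for the quadratic approximation of the LLR, that the exceptions allowed by Theorem 3 occur, and that the simple null hypothesis matters.

### 6.1. Quadratic Approximation

The quadratic form in the score and the Fisher information used in [4] equals Pearson's statistic,
$$
X_n^2=\frac1n\sum_j\frac{N_j^2}{\theta_j^0}-n .
$$
Let $\theta=\theta^0$ be rational, and let $D$ be a common denominator of the numbers $1/\theta_j^0$. Then $X_n^2$ is a nonnegative multiple of $1/(Dn)$ and has mean $r$. By Markov's inequality, at least half of its mass lies on the $2rDn$ multiples below $2r$. Thus
$$
\max_a\Pr\{X_n^2=a\}\ge\frac1{4rDn}.
$$
For $r\ge3$ and any fixed rational null, $\operatorname{gap}(X_n^2)$ therefore exceeds $\operatorname{gap}(\Lambda_n)$ by a factor of order at least $n^{r/2-1}$. The two statistics differ by a term that tends to zero in probability, and this term breaks up the large atoms of $X_n^2$.

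### 6.2. Exceptional Ties and Composite Hypotheses

Ties that do not come from symmetry occur for arbitrarily large $n$, even among types of probability comparable to $\pi_n$. Take the uniform null on eight letters, $n=8h^2$ with $h\ge5$, and $u_i=(h+i,h-i)$. Since $\Phi(u_i\otimes u_j)=2h(\Phi(u_i)+\Phi(u_j))$, the types
$$
(u_1\otimes u_2,\ u_3\otimes u_4)\qquad\text{and}\qquad(u_1\otimes u_4,\ u_3\otimes u_2)
$$
are tied. All their entries are $n/8+O(\sqrt n)$. Their largest entries differ, so neither is a permutation of the other.

Theorem 1 does not extend to unconditional tests of composite hypotheses. The LLR for independence in a $2\times2$ table vanishes whenever the two rows are equal. For uniform cell probabilities and even $n$, this event has probability of order $1/n$, while $\pi_n$ has order $n^{-3/2}$.

Conditioning restores our setting. For tables of any size with given margins, the LLR for independence is $2\Phi$ plus a constant, so Theorem 2 and Proposition 1 bound its ties.

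### 6.3. Conclusion

For every simple null, the highest jump of the *cdf* of the LLR is as small as that of any function of the MLE, up to a factor depending only on $r$. Permutations under the uniform null show that this factor must be at least $(r+1)!$. We have not determined its best value.

Two further questions remain open. The first is whether the window $\eta_n$ in (3) can be widened to a negative power of $n$, uniformly in $\theta$ and $\theta^0$. The second is whether Theorem 2 holds without the restriction to a block. That would mean that every level set of relative entropy contains at most $C_r$ rational distributions. For entire level sets, we have proved only the polylogarithmic bound of Proposition 1.

## Appendix A. Proof of Lemma 1

Stirling's inequalities give
$$
1\le\frac{h!}{\sqrt{1+h}\,(h/e)^h}\le e\qquad(h=0,1,2,\dots).
$$
Consequently, up to factors bounded above and below in terms of $r$, the probability $\Pr\{N=x\}$ equals
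$$
\rho_n\,e^{-E(x)}\prod_j\sqrt{\frac{1+\lambda_j}{1+x_j}},\qquad E(x)=\sum_jx_j\log\frac{x_j}{\lambda_j}. \tag{15}
$$

Put $u_j=|\sqrt{x_j}-\sqrt{\lambda_j}|$. The inequality $\log v\le v-1$ gives $x_j\log(x_j/\lambda_j)\ge2x_j-2\sqrt{x_j\lambda_j}$. Since $\sum_jx_j=\sum_j\lambda_j$, it follows that $E(x)\ge\sum_ju_j^2$. Also $\sqrt{1+\lambda_j}\le\sqrt{1+x_j}+u_j$. Hence (15) is at most
$$
\rho_n\prod_j(1+u_j)e^{-u_j^2}\le\rho_n\prod_je^{1-u_j},
$$
which proves both upper bounds.

For the lower bound, relabel the letters so that $\lambda_k$ is largest. Then $\lambda_k\ge1/k$. Choose $x_j=\lfloor\lambda_j\rfloor$ for $j<k$, and let $x_k$ take the remainder, so that $0\le x_k-\lambda_k\le r$. We have $1+x_j\le k(1+\lambda_j)$ for all $j$, and
$$
E(x)\le\sum_j\frac{(x_j-\lambda_j)^2}{\lambda_j}\le r+kr^2 .
$$
Substitution in (15) gives $\pi_n\ge\rho_n/C_r$. ∎

## Appendix B. Proof of Lemma 3

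We use the following special case of the theorem of Baker and Wüstholz [15]. For each $t$ there is a constant $c(t)$ with this property. Let $\Omega=\sum_i\beta_i\log\alpha_i$ have at most $t$ terms, with integers $1\le\alpha_i\le U$ and $|\beta_i|\le W$, where $U,W\ge3$. Then either $\Omega=0$ or
$$
\log|\Omega|\ge-c(t)(\log U)^t\log W. \tag{16}
$$

Let $S$ be the set in the lemma, which we may assume nonempty. Choose a basis $y^{(1)},\dots,y^{(e)}\in S$ of its linear span, where $e\le k$. For $x\in S$, Cramer's rule gives integers $c_0\ne0$ and $c_1,\dots,c_e$ with
$$
c_0x=\sum_{i=1}^ec_iy^{(i)}.
$$
By Hadamard's inequality, all of them have absolute value at most $n^k$. Summing the coordinates shows that $c_0=\sum_{i\ge1}c_i$. By (2),
$$
\Omega:=c_0\Phi(x)-\sum_{i=1}^ec_i\Phi(y^{(i)})
=\frac12\Big[c_0(\Lambda(x)-a)-\sum_{i=1}^ec_i\big(\Lambda(y^{(i)})-a\big)\Big],
$$
so $|\Omega|\le kn^k\eta_n$.

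On the other hand, (16) applies with $t=k(k+1)$, $U=3n$ and $W=(3n)^{k+1}$. If $A_r$ is large enough, the two bounds are incompatible, and therefore $\Omega=0$. Thus $\Phi$ agrees on $S$ with a linear function that takes the value $\Phi(y^{(i)})$ at each $y^{(i)}$, and $S$ is tied. ∎
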